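# Polynomial spline regression with many covariates without logarithmic oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the empirical and theoretical norms of an i.i.d. sample of size $n$ agree asymptotically on a functional ANOVA spline space whose number of covariates may grow. Let the space have dimension $N\to\infty$, fixed degree, fixed interaction order $d$, and $J$ quasi-uniform knots per covariate. Under a stability condition and density bounds that allow dependent covariates, the norms agree if and only if $(N+J^d\log J)/n\to0$. The logarithm therefore multiplies the dimension of one term, not that of the model. For the full model of order $d$ in $L$ independent covariates, with $L^d/\log(J+1)\to\infty$, least squares is stable whenever $N/n\to y<1$, and we find its limiting variance under homoscedastic errors. The proofs rest on a sharpening of Rudelson's inequality that applies to arbitrary finite-dimensional spaces of bounded functions.

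*Keywords:* Functional ANOVA models; Least-squares projection; Sample covariance matrices; Bai–Yin law

## 1. Introduction

Functional ANOVA models are meant for regression on many covariates. Their spline theory, due to Stone (1994) and Huang (1998), depends on one fact: the empirical and theoretical norms are uniformly close on the fitting space. For a fixed number of covariates and $J$ knots, Huang (2003) proved this when $J^{d'}\log J/n\to0$, where $d'$ is the largest number of variables in the union of two terms. He also expressed the view that the logarithm is unavoidable.

Matrix concentration has since given the sufficient condition $N\log N/n\to0$, where $N$ is the dimension of the space. See Rudelson (1999), Cohen et al. (2013), Belloni et al. (2015) and Chen and Christensen (2015); Ferrere et al. (2026) is a recent use of this approach for ANOVA models. This condition excludes every model with a bounded number of observations per parameter. For random vectors whose linear functionals have well-behaved tails, the logarithm can be removed (Adamczak et al., 2010; Tikhomirov, 2018; Chafaï and Tikhomirov, 2018). Splines with many knots are not of that kind, since a normalized B-spline in $d$ variables has fourth moment of order $J^d$.

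We obtain three results.

1. For any space of bounded functions, the discrepancy between the norms is controlled by the largest sum of squares that a function of norm one can place on about $\log N$ sample points. Consequently, the logarithm multiplies only the off-diagonal values of the reproducing kernel. There is a converse in terms of moments.
2. For spline ANOVA spaces of fixed order $d$, under Conditions 1 and 2 on the design, the norms agree exactly when $N/n\to0$ and $J^d\log J/n\to0$. The hierarchical collection of terms is arbitrary.
3. For the full model of order $d$ with independent covariates and many more than $\log(J+1)$ terms, any fixed number of observations per parameter greater than one makes least squares stable.

Section 2 states the general results and Section 3 applies them to splines. The general results are proved in Section 4. Section 5 contains the lemmas on spline spaces.

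**Notation.** We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when also $b_n\lesssim a_n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. For a random variable $\xi$, $\|\xi\|_{L_r}=(E|\xi|^r)^{1/r}$.

## 2. The main asymptotic results

Let $X_1,X_2,\dots$ be independent copies of $X$, of which the first $n$ are observed. Put $E_nf=n^{-1}\sum_{i\le n}f(X_i)$, $\|f\|_n^2=E_nf^2$ and $\|f\|^2=Ef^2(X)$. Let $G$ be an $N$-dimensional space of bounded functions on which $\|\cdot\|$ is a norm. Both $G$ and the law of $X$ may depend on $n$.

Let $\phi$ be the column vector of an orthonormal basis of $G$, and set
$$K(x,x')=\phi(x)^T\phi(x'),\qquad A=\sup_xK(x,x)\ge N.$$
Denote by $\lambda_-$ and $\lambda_+$ the smallest and largest eigenvalues of $\hat\Gamma=E_n\phi\phi^T$. Our object is
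$$D_n=\sup_{g\in G,\ g\ne0}\left|\frac{\|g\|_n^2}{\|g\|^2}-1\right|=\|\hat\Gamma-\mathrm{Id}\|_{\rm op}.$$
Condition 4 of Huang (2003) is the statement $D_n=o_P(1)$.

For positive integers $k,p$, define
$$\Lambda(k,p)=\max_{I\subset\{1,\dots,k\},\ \#I\le p}\ \sup_{g\in G,\ \|g\|=1}\ \sum_{i\in I}g^2(X_i).$$
The inner supremum is the largest eigenvalue of $(K(X_i,X_j))_{i,j\in I}$. Bounding it by the largest absolute row sum gives
$$\Lambda(k,p)\le\max_{i\le k}K(X_i,X_i)+p\max_{i<j\le k}|K(X_i,X_j)|.\tag{1}$$

**Theorem 1.** *Suppose $N\to\infty$ and $A=O(n)$. Let the integers $p=p_n$ satisfy $\log N\le p=o(n)$, and let $y_n\ge N/n$ be numbers such that*
$$P\{\Lambda(n^3,p)>ny_n\}\to0.$$

(a) *We have $D_n\le\{N^{1/p}+o_P(1)\}(2\sqrt{y_n}+y_n)$.*

(b) *If also $p/\log N\to\infty$ and $y_n\to y<\infty$, then*
$$(1-\sqrt y)_+^2-o_P(1)\le\lambda_-\le\lambda_+\le(1+\sqrt y)^2+o_P(1).\tag{2}$$

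Note that $N^{1/p}\le e$. Suppose that $P\{|K(X_1,X_2)|>B\}=o(n^{-6})$ and $A+B\log N=O(n)$. Then (1) and part (a) give
$$D_n=O_P\left(\sqrt{\frac{A+B\log N}{n}}\right).$$
The kernel is always bounded by $B=A$, and this choice returns Rudelson's bound. The endpoints in (2) are those found by Bai and Yin (1993) for matrices with independent entries.

The next result shows that $\Lambda$ is intrinsic to the problem.

**Theorem 2.** *For any $n$ and any integer $p\ge\max(1,\log N)$, put $\ell=\|\Lambda(n,p)\|_{L_{2p}}/n$. Then*
$$\tfrac13(\ell-p/n)\le\|D_n\|_{L_{2p}}\le17\sqrt\ell+289\,\ell.$$
*In particular, when $p=o(n)$, we have $\|D_n\|_{L_{2p}}\to0$ if and only if $\ell\to0$.*

Maxima over subsets of the sample also appear in Adamczak et al. (2010), where subsets of all sizes are controlled by using log-concavity. Here subsets of logarithmic size suffice. The idea that small off-diagonal entries can remove a logarithm goes back to the random paving theorem of Bourgain and Tzafriri (1991); see also Tropp (2008).

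## 3. Application to spline regression

Let $X$ take values in $[0,1]^L$. For $1\le l\le L$, let $G_l$ be the splines in $x_l$ of fixed degree $m\ge0$ with $J\ge1$ simple interior knots. All knot spacings are of order $1/J$, uniformly in $l$ and $n$.

Let $\mathcal S$ be a collection of subsets of $\{1,\dots,L\}$ that is hierarchical, that is, closed under taking subsets. Let $G_s$ be the tensor product of the $G_l$, $l\in s$, with $G_\emptyset$ the constants. Set
$$G=\sum_{s\in\mathcal S}G_s,\qquad N=\dim G=\sum_{s\in\mathcal S}(J+m)^{\#s}.$$
The quantities $L$, $J$ and $\mathcal S$ may depend on $n$, and we assume $N\to\infty$. The order $d=\max_{s\in\mathcal S}\#s\ge1$ is fixed, except in Corollary 2. The constants in the following conditions do not depend on $n$.

*Condition 1:* There is a product probability measure $\nu=\nu_1\times\dots\times\nu_L$, whose factors have densities between $1/M$ and $M$, such that $\int g^2\,d\nu\le M\|g\|^2$ for all $g\in G$.

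*Condition 2:* One of the following holds.

(i) The law of $X$ is at most $M\nu$.

(ii) We have $\log N=O(\log J)$, and for every fixed $r$, any $r$ or fewer coordinates of $X$ have a joint density bounded by a constant $M_r$.

Condition 1 follows from Condition 3 of Huang (2003), which bounds the law of $X$ below by a multiple of Lebesgue measure, provided that the multiple does not depend on $n$. For an additive model, with $\nu$ the product of the marginal laws, its inequality is the familiar requirement $\sum_l\operatorname{var}g_l\le M\operatorname{var}\sum_lg_l$. Condition 2(ii) allows the number of terms to be any fixed power of $J$, and it constrains only marginals of bounded dimension. Independent covariates with densities between $1/M$ and $M$ satisfy both conditions for all $L$ and $J$.

Put
$$\kappa_n=\frac{N+J^d\log J}{n}.$$

**Theorem 3.** *Under Conditions 1 and 2, $D_n=o_P(1)$ if and only if $\kappa_n\to0$. Moreover:*

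(a) *If $\kappa_n\le1$ and $\log n=O(\log N)$, then $P(D_n\le C\sqrt{\kappa_n})\to1$ for some $C$.*

(b) *For some $c>0$, $\liminf_nP\{D_n\ge c\min(1,\sqrt{\kappa_n})\}>0$.*

**Proof.** Let $K_0$ be the reproducing kernel of $G$ in $L_2(\nu)$. By Condition 1, $A$ and $\Lambda(k,p)$ are at most $M$ times the corresponding quantities formed from $K_0$. Take $p=\lceil\log N\rceil$. Lemma 2 in Section 5.1 gives $A\lesssim N$. Under the assumptions of (a), that lemma and (1) show that, with probability tending to one,
$$\Lambda(n^3,p)\le C\{N+p(J^d+N^{1-\eta})\}\le C(N+J^d\log N)\le Cn\kappa_n.$$
The last step uses $J^d\log(N/J^d)\le N$. Theorem 1(a) now gives (a). Part (b) is contained in Lemma 3 in Section 5.2, and it shows that $\kappa_n\to0$ is necessary.

For sufficiency, use (a) along those $n$ for which $n\le N^3$. Along the others,
$$ED_n^2\le E\|\hat\Gamma-\mathrm{Id}\|_F^2\le AN/n\lesssim1/N.\qquad\square$$

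When the number of terms is bounded, $N\asymp J^d$, and the logarithm is needed, as Huang (2003) expected. Once there are at least $\log J$ terms of order $d$, we have $\kappa_n\asymp N/n$, and the condition reduces to $N/n\to0$.

We turn to regression. Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, with $EY^2<\infty$ and $\mu(x)=E(Y\mid X=x)$. Let $\mu^*$ be the projection of $\mu$ on the closed span of the square-integrable functions of $(x_l)_{l\in s}$, $s\in\mathcal S$. Let $\hat\mu$ be a least-squares estimate in $G$, and put $\rho_n=\inf_{g\in G}\|g-\mu^*\|$.

**Corollary 1.** *Suppose Conditions 1 and 2 hold and $E\{Y-\mu^*(X)\}^2$ is bounded. There is $c_0>0$ such that, if $\kappa_n\le c_0$, then $\hat\mu$ is unique with probability tending to one and*
$$\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2=O_P(N/n+\rho_n^2).$$
*If, in place of Conditions 1 and 2, the law of $X$ is only assumed to be at least $1/M$ times Lebesgue measure, the same holds with the second term on the left replaced by $\int(\hat\mu-\mu^*)^2dx$.*

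**Proof.** For small $c_0$, the proof of Theorem 3 gives $P(D_n\le1/2)\to1$. Let $Q$ be the empirical projection on $G$, let $g^*$ attain $\rho_n$, and put $\varepsilon=Y-\mu^*(X)$. Then
$$\hat\mu-g^*=Q\varepsilon+Q(\mu^*-g^*).$$
The vector $z=E_n\phi\varepsilon$ has mean zero, so $E|z|^2\le AE\varepsilon^2/n\lesssim N/n$. Hence $\|Q\varepsilon\|_n^2=z^T\hat\Gamma^{-1}z=O_P(N/n)$. Also, $\|Q(\mu^*-g^*)\|_n\le\|\mu^*-g^*\|_n=O_P(\rho_n)$. The first assertion follows from the equivalence of the norms on $G$ and the triangle inequality.

In the second case the law of $X$ is a mixture with a uniform component of weight $1/M$. With probability tending to one, the sample contains $\lfloor n/(2M)\rfloor$ independent uniform points. Applying the first step to these points gives $\|g\|_n^2\ge c\int g^2dx$ on $G$. Now repeat the argument with a basis that is orthonormal for Lebesgue measure, and use $\int(g^*-\mu^*)^2dx\le M\rho_n^2$. □

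For example, take an additive model with uniform design and components in a fixed ball of $B^\alpha_{2,\infty}$, where $0<\alpha<m+1$. Then $\rho_n^2\lesssim LJ^{-2\alpha}$. With $J\asymp n^{1/(2\alpha+1)}$, unpenalized least squares has the rate $Ln^{-2\alpha/(2\alpha+1)}$ whenever this quantity tends to zero.

With independent covariates and all interactions up to order $d$, we can go as far as any ratio $N/n$ below one.

**Theorem 4.** *Let the coordinates of $X$ be independent, with densities between $1/M$ and $M$, and let $\mathcal S$ consist of all sets of size at most $d$. Suppose $N/n\to y\in(0,1)$ and $L^d/\log(J+1)\to\infty$. Then the following limits hold in probability.*

(a) *We have $\lambda_-\to(1-\sqrt y)^2$. If $L/\log n\to\infty$, then also $\lambda_+\to(1+\sqrt y)^2$.*

(b) *If $\operatorname{var}(Y\mid X)=\sigma^2$ is constant and $\inf_{g\in G}\|g-\mu\|\to0$, then*
$$E\bigl(\|\hat\mu-\mu\|^2\mid X_1,\dots,X_n\bigr)\to\sigma^2\frac{y}{1-y}.$$

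**Proof.** Take $\nu$ to be the law of $X$, so that $K=K_0$. We have $L\to\infty$ and $N\asymp L^dJ^d$, and hence $J^d\log N=o(N)$. With $\eta$ as in Lemma 2, choose $p$ such that
$$p/\log N\to\infty,\qquad p(J^d+N^{1-\eta})=o(N).$$

Fix $\delta>0$ and let $\mathcal X_\delta$ be the set given by Lemma 4(a) in Section 5.3. By that lemma, $\|g1_{\mathcal X_\delta}\|/\|g\|\to1$ uniformly on $G$. Thus $\tilde G=\{g1_{\mathcal X_\delta}:g\in G\}$ has dimension $N$ for large $n$. By Lemmas 2 and 4(a) and the row sum bound, $\tilde G$ satisfies the assumptions of Theorem 1 with $y_n=(1+2\delta)^dN/n$. Since $\|g\|_n\ge\|g1_{\mathcal X_\delta}\|_n$ and $\delta$ is arbitrary, it follows that $\lambda_-\ge(1-\sqrt y)^2-o_P(1)$.

If $L/\log n\to\infty$, then $X_1,\dots,X_{n^3}$ all lie in $\mathcal X_\delta$ with probability tending to one. Theorem 1 then applies to $G$ itself and gives $\lambda_+\le(1+\sqrt y)^2+o_P(1)$.

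By Lemma 4(b), the eigenvalue distribution of $\hat\Gamma$ converges to the Marchenko–Pastur law $F_y$. Its support is $[(1-\sqrt y)^2,(1+\sqrt y)^2]$, which gives the reverse inequalities and proves (a).

When $\lambda_->0$, the conditional risk in (b) equals $\|Q\mu-\mu\|^2+\sigma^2n^{-1}\operatorname{tr}\hat\Gamma^{-1}$. For any $g\in G$,
$$\|Q\mu-\mu\|\le\lambda_-^{-1/2}\|\mu-g\|_n+\|\mu-g\|,$$
so the first term is $o_P(1)$. By (a), the eigenvalues stay away from zero. Therefore $N^{-1}\operatorname{tr}\hat\Gamma^{-1}\to\int t^{-1}dF_y(t)=1/(1-y)$. □

The scale $L^d\asymp\log J$ in Theorem 4 is the correct one. If $N\asymp n$ and $L^d=o(\log J)$, Lemma 3 shows that $\lambda_-=0$ with probability tending to one.

Marchenko–Pastur laws for related block and tensor models are given by Bryson et al. (2021). Such laws leave open the possibility of a few very small eigenvalues, so they do not determine the risk. For additive models with independent covariates, the design matrix has independent blocks, and the inequalities of Brailovskaya and van Handel (2024) are available, with error terms containing higher powers of the logarithm. Interactions destroy this independence.

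For piecewise constants, that is, for random fractions of factorial designs, the order $d$ may grow as well. With $J$ fixed, it may be proportional to $L$.

**Corollary 2.** *Let $X$ be uniform, let $m=0$ with equally spaced knots, and let $\mathcal S$ consist of all sets of size at most $d=d_n$, where $1\le d\le L/(63J)^4$. If $N/n\to y\in(0,\infty)$, then (2) holds.*

**Proof.** In formula (6) of Section 5.1, $k_l(x_l,x_l')$ equals $J$ when its arguments lie in the same knot interval, and $-1$ otherwise. Hence $K(x,x)=N$. Since $N\ge(L/d)^d\ge(63J)^{4d}$, inequality (8) gives
$$\|K(X_1,X_2)\|_{L_{64}}^2\le(63J)^dN\le N^{5/4}.$$
Thus $P\{|K(X_1,X_2)|>N^{3/4}\}\le N^{-8}$. Apply (1) and Theorem 1(b) with $p=\lceil\log^2N\rceil$. □

## 4. Proofs of Theorems 1 and 2

Both theorems follow from one inequality. Its proof applies an ANOVA decomposition to functions of the *observations*. Splitting a multiplication operator according to its effect on the degree is a known device from Fock space calculations; see, for example, Haagerup and Pisier (1993). What we use here is that, for summands of rank one, it leads to a bound involving only $p$ observations at a time.

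**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent random vectors in $\mathbb R^N$. Put $\Sigma_i=EZ_iZ_i^T$, $S=\sum_iZ_iZ_i^T$ and $b=\|ES\|_{\rm op}$. Suppose that, for an integer $p\ge1$ and a constant $\Lambda$,*
$$\Bigl\|\sum_{i\in I}Z_iZ_i^T\Bigr\|_{\rm op}\le\Lambda\quad\text{almost surely, whenever }\#I\le p.$$
*Then*
$$E\operatorname{tr}(S-ES)^{2p}\le N(2\sqrt{b\Lambda}+\Lambda)^{2p}.\tag{3}$$
*Suppose also that $\sum_{i\notin I}\Sigma_i\succeq a\,\mathrm{Id}$ whenever $\#I\le p$, where $a\ge0$. With $u=(\sqrt a-\sqrt\Lambda)_+^2$ and $v=(\sqrt b+\sqrt\Lambda)^2$,*
$$E\operatorname{tr}\Bigl(S-\frac{u+v}2\,\mathrm{Id}\Bigr)^{2p}\le N\Bigl(\frac{v-u}2\Bigr)^{2p}.\tag{4}$$

**Proof.** A square-integrable $\mathbb R^N$-valued function $f$ of $Z_1,\dots,Z_n$ has the Hoeffding decomposition $f=\sum_If_I$. Here $f_I$ depends only on $(Z_i)_{i\in I}$ and has mean zero in each of these variables. Let $\mathcal P_j$ be the closed subspace on which $f_I=0$ for $\#I>j$. It consists of the sums of functions of at most $j$ of the variables.

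Take $f\in\mathcal P_p$ with $E|f|^2=\sum_IE|f_I|^2=1$, and put
$$U_i=Z_i^T\sum_{I\not\ni i}f_I,\qquad V_i=Z_i^T\sum_{I\ni i}f_I.$$
Then $Ef^TSf=\sum_iE(U_i+V_i)^2$.

The sum in $U_i$ is independent of $Z_i$. By orthogonality of the components,
$$\sum_iEU_i^2=\sum_IE\,f_I^T\Bigl(\sum_{i\notin I}\Sigma_i\Bigr)f_I=Ef^T(ES)f-\theta,\tag{5}$$
where $\theta=\sum_IEf_I^T(\sum_{i\in I}\Sigma_i)f_I$ lies in $[0,\Lambda]$. The quantity (5) is at most $b$. Under the additional assumption it is at least $a$.

Two different sets $I,I'$ that contain $i$ differ in some index $j\ne i$. Integrating over $Z_j$ shows that $E(Z_i^Tf_I)(Z_i^Tf_{I'})=0$. Therefore
$$\sum_iEV_i^2=\sum_IE\,f_I^T\Bigl(\sum_{i\in I}Z_iZ_i^T\Bigr)f_I\le\Lambda.$$
The Cauchy–Schwarz inequality now gives
$$|Ef^T(S-ES)f|=\Bigl|2\sum_iEU_iV_i+\sum_iEV_i^2-\theta\Bigr|\le2\sqrt{b\Lambda}+\Lambda.$$
Under the additional assumption, the triangle inequality gives $u\le Ef^TSf\le v$.

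Let $S'$ be the centered matrix in (3) or (4), and let $w$ be $2\sqrt{b\Lambda}+\Lambda$ or $(v-u)/2$, respectively. Let $T$ be the operator on $\mathcal P_p$ that multiplies by $S'$ and then projects orthogonally on $\mathcal P_p$. It is self-adjoint, and the bounds just proved show that its norm is at most $w$.

Multiplication by $S'$ maps $\mathcal P_j$ into $\mathcal P_{j+1}$. For a constant unit vector $e_0$ we therefore have $(S')^pe_0=T^pe_0$, and so $E|(S')^pe_0|^2\le w^{2p}$. Sum over an orthonormal basis of $\mathbb R^N$. □

Lemma 1 requires an almost sure bound, whereas i.i.d. points can come arbitrarily close to each other. We deal with this by drawing the sample in two stages.

**Proof of Theorem 1.** Arrange $n^3$ independent copies of $X$ in an array $X_{ij}$, $i\le n$, $j\le n^2$. Choose one entry uniformly and independently from each row. The chosen points form an i.i.d. sample of size $n$, so we may use them as the data. Let $Z_i$ be the value of $\phi$ at the $i$th chosen point, so that $S=n\hat\Gamma$.

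Given the array, the $Z_i$ are independent, with
$$\Sigma_i=n^{-2}\sum_j\phi(X_{ij})\phi(X_{ij})^T.$$
With probability tending to one, the array is such that Lemma 1 applies conditionally with $\Lambda=ny_n$.

Unconditionally, the matrices $\Sigma_i-\mathrm{Id}$ are independent and centered. Since $E|\phi(X)|^4\le AN$,
$$E\Bigl\|\sum_i\Sigma_i-n\,\mathrm{Id}\Bigr\|_F^2=\sum_iE\|\Sigma_i-\mathrm{Id}\|_F^2\le AN/n=O(N).$$
Hence $\|\sum_i\Sigma_i-n\,\mathrm{Id}\|_{\rm op}=O_P(\sqrt N)$. By the Cauchy–Schwarz inequality and $N\le A=O(n)$,
$$\max_{\#I\le p}\Bigl\|\sum_{i\in I}\Sigma_i\Bigr\|_{\rm op}\le p+O_P(\sqrt{pN})=o_P(n).$$
Thus $b/n=1+o_P(1)$, and we may take $a/n=1+o_P(1)$.

By (3) and Markov's inequality, with conditional probability at least $1-1/N$,
$$\Bigl\|S-\sum_i\Sigma_i\Bigr\|_{\rm op}\le N^{1/p}\bigl(2\sqrt{bny_n}+ny_n\bigr).$$
Part (a) follows because $\sqrt N/n\le\sqrt{y_n/n}$. In the same way, by (4), all eigenvalues of $S$ are within $N^{1/p}(v-u)/2$ of $(u+v)/2$ with conditional probability at least $1-1/N$. In (b) we have $N^{1/p}\to1$, and (2) follows. □

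**Proof of Theorem 2.** Write $\phi_i=\phi(X_i)$ and $\Lambda=\Lambda(n,p)$. Let $\epsilon_i$ be independent symmetric signs, independent of the sample. The symmetrization inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and its proof) give
$$\frac12\Bigl\|\,\bigl\|\textstyle\sum_i\epsilon_i(\phi_i\phi_i^T-\mathrm{Id})\bigr\|_{\rm op}\Bigr\|_{L_{2p}}\le n\|D_n\|_{L_{2p}}\le2\Bigl\|\,\bigl\|\sum_i\epsilon_i\phi_i\phi_i^T\bigr\|_{\rm op}\Bigr\|_{L_{2p}}.$$

Condition on the sample and apply (3) to $Z_i=\phi_i1\{\epsilon_i=1\}$. Here $2(S-ES)=\sum_i\epsilon_i\phi_i\phi_i^T$, $b=n\lambda_+/2$ and $\Lambda\le n\lambda_+$. Thus
$$E_\epsilon\Bigl\|\sum_i\epsilon_i\phi_i\phi_i^T\Bigr\|_{\rm op}^{2p}\le N\bigl(5\sqrt{n\lambda_+\Lambda}\bigr)^{2p}.$$
We have $\lambda_+\le1+D_n$ and $10N^{1/(2p)}\le17$. By the Cauchy–Schwarz inequality, $x=\|D_n\|_{L_{2p}}$ therefore satisfies $x\le17\sqrt{\ell(1+x)}$. This gives the upper bound.

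For the lower bound, condition on the sample and let $I$ attain $\Lambda$. By Jensen's inequality, deleting the terms outside $I$ does not increase the moment on the left. All signs in $I$ are positive with probability at least $2^{-p}$, and the remaining sum then has norm at least $\Lambda-p$. Hence $2\sqrt2\,n\|D_n\|_{L_{2p}}\ge\|(\Lambda-p)_+\|_{L_{2p}}$. □

## 5. Lemmas on spline ANOVA spaces

### 5.1. The kernel off the diagonal

Let $k_l$ be the reproducing kernel in $L_2(\nu_l)$ of $G_l^0=\{g\in G_l:\int g\,d\nu_l=0\}$. Because $\mathcal S$ is hierarchical, $G$ is the orthogonal sum in $L_2(\nu)$ of the spaces $\bigotimes_{l\in s}G_l^0$, $s\in\mathcal S$. Hence
$$K_0(x,x')=\sum_{s\in\mathcal S}\prod_{l\in s}k_l(x_l,x_l').\tag{6}$$

The Gram matrix of the B-splines in $L_2(\nu_l)$ has bounded bandwidth. Its eigenvalues are of order $1/J$, by the stability of the B-spline basis (DeVore and Lorentz, 1993, Chapter 5). By Demko et al. (1984), the $(i,j)$ entry of its inverse is then at most $CJe^{-c|i-j|}$ in absolute value. The kernel of $G_l$ is $k_l+1$, so
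$$|k_l(t,t')|\le CJe^{-cJ|t-t'|}+1.\tag{7}$$

We also use the following inequality. If the $\xi_l$ are independent, centered and bounded in absolute value by $b$, then for $r\ge2$,
$$\Bigl\|\sum_{s\in\mathcal S}\prod_{l\in s}\xi_l\Bigr\|_{L_r}^2\le(r-1)^d\sum_{s\in\mathcal S}b^{2\#s}.\tag{8}$$
For $\xi_l=\pm b$ this is the hypercontractive inequality of Bonami (1970). The general case follows from Jensen's inequality, on rounding each $\xi_l$ independently to $\pm b$ with conditional mean $\xi_l$.

**Lemma 2.** *Under Conditions 1 and 2, $\sup_xK_0(x,x)\lesssim N$. If also $\log n=O(\log N)$, there are $\eta>0$ and $C$ such that, with probability tending to one,*
$$\max_{i<j\le n^3}|K_0(X_i,X_j)|\le C(J^d+N^{1-\eta}).$$

**Proof.** The first claim follows from (6) and (7). Let $\xi,\xi'$ be independent copies of $X$. By a union bound, it is enough to find $\eta>0$ such that, for each $\tau>0$ and some $C=C_\tau$,
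$$P\{|K_0(\xi,\xi')|>C(J^d+N^{1-\eta})\}\le CN^{-\tau}.\tag{9}$$
Fix $\beta\ge4d$. Under Condition 2(ii), take it so large that $N\le J^\beta$ for all large $n$. We prove (9) with $\eta=1/(4\beta)$.

*Case 1: $N\le J^\beta$.* Under either form of Condition 2, marginals of each fixed dimension have bounded densities. Let
$$\mathcal E=\{l:|\xi_l-\xi_l'|\le J^{-1/2}\}.$$
Any $r$ given indices all belong to $\mathcal E$ with probability at most $C_rJ^{-r/2}$. By (7), $|k_l(\xi_l,\xi_l')|$ is at most $C$ for $l\notin\mathcal E$, and at most $CJ$ for every $l$. Therefore
$$|K_0(\xi,\xi')|\le C(V+N/J),\qquad V=\sum_{s\in\mathcal S,\ s\subset\mathcal E}J^{\#s}.$$

Call a sequence $s_1,\dots,s_r$ in $\mathcal S$ *expanding* if each $s_j$ contains an index that belongs to none of its predecessors. When such a sequence is built one set at a time, at most $2^{rd}$ sets are excluded at each step, and each has weight $J^{\#s}\le J^d$. It follows that
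$$(V-2^{rd}J^d)_+^r\le\sum_{\text{expanding}}1\{s_1\cup\dots\cup s_r\subset\mathcal E\}\prod_{j=1}^rJ^{\#s_j}.$$
The union of an expanding sequence has at least $r$ elements, so the right side has expectation at most $C_rN^rJ^{-r/2}$. By Markov's inequality,
$$P(V>2^{rd}J^d+NJ^{-1/4})\le C_rJ^{-r/4}.$$
Since $J^{-1/4}\le N^{-\eta}$, taking $r\ge\tau/\eta$ proves (9).

*Case 2: $N>J^\beta$.* Now Condition 2(i) holds and $J^d\le N^{1/4}$. Under $\nu\times\nu$, the variables $k_l(\xi_l,\xi_l')$ are independent, centered and bounded by $CJ$. The law of $(\xi,\xi')$ is at most $M^2(\nu\times\nu)$, so (8) gives
$$\|K_0(\xi,\xi')\|_{L_r}\le C_r(J^dN)^{1/2}\le C_rN^{5/8}.$$
Thus $P\{|K_0(\xi,\xi')|>N^{3/4}\}\lesssim N^{-r/8}$, and (9) follows for large $r$. □

### 5.2. Lower bounds

**Lemma 3.** *Under Conditions 1 and 2, there is $c>0$ such that $P\{D_n\ge c\min(1,\sqrt{\kappa_n})\}\ge c$ for all large $n$. If $n=o(J^d\log J)$, then $P(\lambda_-=0)\to1$.*

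**Proof.** If $n<N$, then $\lambda_-=0$ and $D_n\ge1$. We may therefore assume $n\ge N$.

The matrices $F_i=\phi(X_i)\phi(X_i)^T-\mathrm{Id}$ are independent and centered. They satisfy $\|F_i\|_F\le CN$ and
$$E\|F_i\|_F^2=EK(X,X)^2-N\ge N^2-N.$$
For $T=\|\sum_iF_i\|_F^2$, this gives $ET\ge n(N^2-N)$ and $ET^2\le3n^2(CN)^4$. By the Paley–Zygmund inequality, with probability bounded away from zero,
$$D_n^2\ge T/(n^2N)\ge cN/n.$$
This proves the first claim when $J^d\log J\le N$.

In the remaining case, and in the second claim, $J\to\infty$. Choose $s\in\mathcal S$ of size $d$, and choose $R\asymp J^d$ tensor product B-splines $g_1,\dots,g_R\in G_s$ with disjoint supports. Note that $R\le N\le n$. Put $h_j=g_j^2/\|g_j\|^2$. Conditions 1 and 2 give
$$Eh_j=1,\qquad0\le h_j\le CR,\qquad P\{h_j(X)>0\}\le C/R.$$
Consequently, $\operatorname{var}h_j\asymp R$.

Let $\zeta$ be a sum of $k\ge R$ independent copies of $h_j(X)-1$. Then $E\zeta^2\asymp kR$ and $E\zeta^4\lesssim(kR)^2$. Hölder's inequality gives $E\zeta_+=E|\zeta|/2\ge c\sqrt{kR}$. By the Paley–Zygmund inequality, $P(\zeta\ge c\sqrt{kR})\ge c_1$ for some $c_1>0$.

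Split the sample into $u=\min(\lfloor c_2\log R\rfloor,\lfloor n/R\rfloor)$ nearly equal groups, and apply this bound to each group. For small $c_2$,
$$P\bigl\{E_nh_j-1\ge c\sqrt{uR/n}\bigr\}\ge c_1^u\ge R^{-1/2}.\tag{10}$$

The nonnegative vector $(h_j(X))_{j\le R}$ has at most one nonzero coordinate, so it is negatively associated. Indeed, two increasing functions of disjoint sets of coordinates, normalized to vanish at zero, are nonnegative and have product zero. Negative association is preserved under sums of independent vectors, and it bounds the probability of an upper or lower orthant by the product of the marginal probabilities (Joag-Dev and Proschan, 1983). Hence the probability that none of the events in (10) occurs is at most $(1-R^{-1/2})^R\to0$. Since $uR/n\asymp\min(1,\kappa_n)$ in the present case, the first claim follows.

If $n=o(R\log R)$, then $P(E_nh_j=0)\ge(1-C/R)^n\ge R^{-1/2}$ for large $n$. The same product bound shows that, with probability tending to one, some $g_j$ vanishes on the whole sample. □

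### 5.3. Independent covariates

**Lemma 4.** *Under the assumptions in the first two sentences of Theorem 4, the following hold.*

(a) *For each $\delta>0$ there is a set $\mathcal X_\delta$ on which $K(x,x)\le(1+\delta)^dN$, such that*
$$P(X\notin\mathcal X_\delta)\le e^{-c\delta^2L},\qquad\|g1_{\mathcal X_\delta^c}\|\le C\delta^{-1}L^{-1/2}\|g\|\quad\text{for all }g\in G.$$

(b) *The eigenvalue distribution of $\hat\Gamma$ converges weakly, in probability, to $F_y$.*

**Proof.** (a) Put $w_l=k_l(x_l,x_l)/(J+m)-1$, $W=L^{-1}\sum_lw_l$ and $\mathcal X_\delta=\{W\le\delta\}$. The $w_l$ are independent, centered and uniformly bounded, so Hoeffding's inequality gives the probability bound. By (6) and Maclaurin's inequality,
$$K(x,x)\le\sum_{j\le d}\binom Lj(J+m)^j(1+W)^j,$$
which is at most $(1+\delta)^dN$ on $\mathcal X_\delta$.

Let $E^{(l)}$ denote integration over the $l$th covariate, and put $\Delta_lh=h-E^{(l)}h$. If $h$ is a sum of functions of at most $d+1$ covariates, its Hoeffding decomposition gives $\sum_l\|\Delta_lh\|^2\le(d+1)\|h\|^2$. Since $w_l$ is centered,
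$$E(w_lgh)=E\{w_l(\Delta_lg)h\}+E\{w_l(E^{(l)}g)\Delta_lh\}.$$
Averaging over $l$ and using the Cauchy–Schwarz inequality, we obtain $|E(Wgh)|\le CL^{-1/2}\|g\|\|h\|$ for $g\in G$. The choice $h=Wg$ gives $\|Wg\|\le CL^{-1/2}\|g\|$. Finally, $1_{\mathcal X_\delta^c}\le|W|/\delta$.

(b) The Marchenko–Pastur law holds for i.i.d. vectors $\phi(X_i)$ if
$$\{\phi(X)^T\Theta\phi(X)-\operatorname{tr}\Theta\}/N\to0$$
in probability for every sequence of nonrandom matrices $\Theta$ of bounded operator norm (Yaskov, 2016). It suffices to check this for real symmetric $\Theta$ with $\|\Theta\|_{\rm op}\le1$.

Use the orthonormal product basis corresponding to (6). Let $\Pi_l$ select the basis functions that involve $x_l$. Then $|\Pi_l\phi|^2\le CN/L$ and $\sum_l\Pi_l\preceq d\,\mathrm{Id}$. Put
$$\Psi=\phi^T\Theta\phi,\qquad\Psi_l=\phi^T(\mathrm{Id}-\Pi_l)\Theta(\mathrm{Id}-\Pi_l)\phi.$$
The function $\Psi_l$ does not depend on $x_l$, and
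$$|\Psi-\Psi_l|\le2|\Pi_l\phi|\,|\Pi_l\Theta\phi|+|\Pi_l\phi|^2.$$
By the Efron–Stein inequality,
$$\operatorname{var}\Psi\le\sum_lE(\Psi-\Psi_l)^2\le\frac{CN}L\,E|\Theta\phi|^2+\frac{CN^2}L\lesssim\frac{N^2}L.$$
Since $E\Psi=\operatorname{tr}\Theta$ and $L\to\infty$, the criterion is satisfied. □
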